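# Sinogram contrast is the worst-case price of convex regularization in penalized-likelihood SPECT reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this study is to determine how much noise suppression can be gained in single-photon emission computed tomography (SPECT) by giving up convexity of the regularizer. We consider the Poisson likelihood with a known positive background and a penalty fixed before the data are seen. The gain is governed by the sinogram contrast $\kappa$, the largest ratio between the mean counts that two admissible images produce in one detector bin.

We first treat a single-pixel lesion with $N$ expected counts and unknown position, under explicit conditions on the resolution and the count levels. Every convex regularizer misplaces at least order $\sqrt{\kappa N}$ counts, with probability at least one half, for a third of the positions. The suitably tuned Moreau envelope of the $\ell_0$ norm misplaces order $\sqrt N$ counts, up to a logarithm. For parallel-beam systems of growing resolution with one background count per bin, the resulting relative errors can be separated as $N^{-1/4}$ against $(\ln N/N)^{1/2}$.

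We then prove a converse for every system matrix, count level and image class of finite contrast. Given any reconstruction method, there is a convex regularizer whose squared Hellinger risk in the data domain is at most $C\kappa(1+R)$ at each image. Here $R$ is the Kullback–Leibler risk of the given method at that image, averaged over lower doses. The factor $\kappa$ is attained in parallel-beam geometry. The converse is an existence result, with no claim of computational efficiency.

**Keywords:** SPECT image reconstruction, Poisson likelihood, convex regularization, approximate sparsity, oracle inequality, dose reduction

## 1. Introduction

The radiation dose that a patient may receive limits the number of photons collected in SPECT. The resulting noise is usually controlled by adding a regularizer to the negative Poisson log-likelihood. Most regularizers in use are convex, among them quadratic roughness penalties, total variation (TV), higher-order TV and $\ell_1$ norms of frame coefficients.

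Zheng, Li, Krol, Schmidtlein, Zeng and Xu [21] proposed a nonconvex alternative, the Moreau envelope of the $\ell_0$ norm composed with a geometric tight framelet transform. In their simulations it matched or outperformed two TV-type methods, and they suggested that it might permit a lower dose. Such a comparison leaves a basic question open. The gain may be due to nonconvexity, or it may be available from a better convex regularizer. Deciding this requires statements about all convex regularizers at once.

Limits of convex penalties have mainly been studied for least squares. Zhang, Wainwright and Jordan [20] constructed designs on which coordinate-separable penalties miss the $\ell_0$ prediction rate. Bellec [4] analyzed the conflict between suppressing noise and shrinking large signals. Celentano and Montanari [5] proved asymptotic lower bounds for symmetric convex penalties under Gaussian designs, and Tan, Yang and Rush [16] treated right-rotationally invariant designs. Optimal choices of regularizer are studied in [12, 17].

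For Poisson inverse problems, risk bounds are available for complexity-penalized likelihood [8, 15] and, under conditions on the design, for Lasso-type methods [7, 13]. Closest in spirit to our lower bound is the finding of Fessler and Rogers [6] that a fixed quadratic penalty smooths high-count regions more than low-count regions. We show that an effect of this kind cannot be removed by any fixed convex penalty, and we determine its largest possible order. We are not aware of an earlier result of either type.

Our main contributions are as follows.

- Under three resolution conditions and in a stated range of counts, we prove a lower bound for every convex regularizer in the recovery of a single-pixel lesion (theorem 3.4). No separability, symmetry or smoothness of the regularizer is assumed.
- We prove an error bound for the model of [21], with its original framelet and suitable parameters, on the same images (theorem 4.1). In parallel-beam geometry, with the contrast and counts specified in corollary 6.2, a convex regularizer needs at least order $\kappa$ times the dose to match this bound.
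- For arbitrary system matrices and count levels, we construct convex regularizers that lose at most a factor of order $\kappa$ in the data domain. The benchmark is either a complexity oracle (theorem 5.4) or the dose-averaged risk of an arbitrary method (theorem 5.7). This factor is sharp (corollary 6.3).

Section 2 introduces the models. Section 3 establishes the barrier for convex regularizers, and section 4 analyzes the envelope model. Section 5 contains the converse. Section 6 applies the results to parallel-beam SPECT, and section 7 concludes.

## 2. SPECT reconstruction with convex and approximately sparse regularizers

This section fixes the two reconstruction models, the error measures and the class of lesions used in the lower bounds.

Let $A\in\mathbf R^{m\times d}$ have nonnegative entries $a_{ij}$ and columns $a_j$, and let $\gamma\in\mathbf R^m$ have positive entries. Both are known. An image $f\in\mathbf R^d_+$ produces independent counts
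$$g=\operatorname{Poisson}(\mu_f),\qquad \mu_f:=Af+\gamma .$$
Products, quotients, logarithms and inequalities of vectors are understood componentwise. The fidelity term is
$$F_g(f):=\langle Af,\mathbf 1\rangle-\langle\ln(Af+\gamma),g\rangle .$$

A *convex regularizer* is a convex function $U:\mathbf R^d_+\to\mathbf R\cup\{+\infty\}$, not identically $+\infty$, for which
$$\hat f(g)\in\arg\min_{f\ge0}\{F_g(f)+U(f)\}\tag{1}$$
exists for every $g$. Any selection of minimizers is allowed. The function $U$ includes the regularization parameter. It may depend on $A$, $\gamma$, the dose and the image class, but not on $g$.

The *envelope model* of [21] minimizes, over $f\ge0$,
$$\mathcal J_g(f):=F_g(f)+\lambda\operatorname{env}_{\beta\|\cdot\|_0}(Df),\tag{2}$$
where $D\in\mathbf R^{n\times d}$ and
$$\operatorname{env}_{\beta\|\cdot\|_0}(x)=\min_y\Big\{\|y\|_0+\frac{\|x-y\|_2^2}{2\beta}\Big\}=\sum_i\min\Big\{\frac{x_i^2}{2\beta},1\Big\}.$$

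In the image domain we measure the misplaced activity $\|\hat f-f\|_1$. In the data domain we use
$$H^2(u,u'):=\sum_i\big(\sqrt{u_i}-\sqrt{u_i'}\big)^2,\qquad \operatorname{KL}(u,u'):=\sum_i\Big(u_i\ln\frac{u_i}{u_i'}-u_i+u_i'\Big).$$
Recall that $H$ is a metric, that $H^2\le\operatorname{KL}$, and that $H^2(u,u')\le\|u-u'\|_1$. If $p_u$ is the probability mass function of $\operatorname{Poisson}(u)$, then
$$\sum_g\sqrt{p_u(g)p_{u'}(g)}=e^{-H^2(u,u')/2}.\tag{3}$$

The *sinogram contrast* of a nonempty class $\Theta\subset\mathbf R^d_+$ is
$$\kappa:=\max_i\ \sup_{f,f'\in\Theta}\frac{(\mu_f)_i}{(\mu_{f'})_i}.$$
It does not change when the dose is rescaled.

Our lower bounds concern the class $\Theta_N:=\{Ne_1,\dots,Ne_d\}$, in which only the position of a lesion is unknown. They therefore also apply to the worst case over any larger class. Call $S_j:=\{i:a_{ij}>0\}$ the *shadow* of pixel $j$. In sections 3 and 4 we assume that $d\ge2$ and that, for some $M\ge1$ and $B,h>0$:

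- **(S1)** Each column of $A$ sums to one, and $hA\mathbf 1\le\gamma$.
- **(S2)** $\sum_{i\in S_j}\gamma_i\le B$ and $a_{ij}\le M\gamma_i/B$ for all $i,j$.
- **(S3)** $\sum_{i\notin S_j}a_{ik}\ge1/M$ whenever $k\ne j$.

Thus activity is measured in detected counts, and the background is at least that produced by $h$ counts in each pixel. The background count in one shadow is of order $B$, and the system distinguishes different pixels.

Summing $ha_{ij}\le\gamma_i$ over $S_j$ gives $h\le B$. The contrast of $\Theta_N$ satisfies
$$1+\frac{N}{MB}\le\kappa\le1+\frac{MN}{B}.\tag{4}$$
The upper bound follows from (S2). For the lower bound, note that on $S_k\setminus S_j$ the lesion $Ne_k$ contributes at least $N/M$ counts, the lesion $Ne_j$ none, and the background at most $B$.

## 3. A barrier for all convex regularizers

In this section we show that the relative accuracy of (1) is limited by the background count $B$, even when the lesion count $N$ is much larger. The proof has two stages. We first show that noise produces many pixels with a large backprojected residual. We then show that a convex regularizer cannot leave all these residuals unfitted while it preserves the lesion.

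Throughout the section we assume (S1)–(S3) and
$$B\ge C_0\ln d,\qquad B\le N\le hd/C_0,\tag{5}$$
where $C_0$ is a sufficiently large constant depending only on $M$. Put
$$\ell:=\ln\frac{hd}{N},\qquad \tau:=\Big(\frac{\ell}{768M^2B}\Big)^{1/2}.$$
Since $h\le B\le N$, we have $\ln C_0\le\ell\le\ln d\le B/C_0$. By increasing $C_0$ we can therefore make $\ell$, $d$ and $N\tau^2$ as large, and $\tau$ as small, as we need.

Let $\mathbb P_j$ be the law of the data for the image $Ne_j$, and define
$$\mu^j:=Na_j+\gamma,\qquad z^j:=\frac g{\mu^j}-\mathbf 1,\qquad X^j_k:=\langle a_k,z^j\rangle,\qquad s(g):=\frac{g}{\mu_{\hat f(g)}}-\mathbf 1 .$$
Convexity of $U$ enters only through the following lemma.

**Lemma 3.1.** *For any data vectors $g,g'$,*
$$\langle s(g)-s(g'),A\hat f(g)-A\hat f(g')\rangle\ge0 .$$

**Proof.** We have $\nabla F_g(\hat f(g))=-A^ts(g)$. Optimality along the segment from $\hat f(g)$ to $\hat f(g')$ and convexity of $U$ give
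$$U(\hat f(g'))-U(\hat f(g))\ge\langle s(g),A\hat f(g')-A\hat f(g)\rangle .$$
Add the same inequality with $g$ and $g'$ interchanged. □

The next lemma describes the backprojected noise.

**Lemma 3.2.** *Fix $j$ and a set $K$ of at least $d/8$ pixels other than $j$. Each of the following events has $\mathbb P_j$-probability at least $0.9$:*
$$X^j_j\le\tau/8,\qquad \max_kX_k^j\le1,\qquad \#\{k\in K:X^j_k\ge\tau\}>N/h .$$

**Proof.** Omit the superscript $j$. Each $X_k$ is a centered Poisson sum with weights $a_{ik}/\mu_i\in[0,M/B]$ and variance $\sigma_k^2=\sum_ia_{ik}^2/\mu_i\le M/B$. Also $\sigma_j^2\le1/N$, so Chebyshev's inequality handles the first event.

Since $x^2/2\le e^x-1-x\le x^2$ on $[0,1]$,
$$\theta^2\sigma_k^2/2\le\ln\mathbb Ee^{\theta X_k}\le\theta^2\sigma_k^2\qquad(0\le\theta\le B/M).\tag{6}$$
The choice $\theta=B/(2M)$ gives $\mathbb P(X_k>1)\le e^{-B/(4M)}$. A union bound handles the second event.

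For $k\ne j$, the Cauchy–Schwarz inequality on $S_k\setminus S_j$ gives $\sigma_k^2\ge1/(M^2B)$. Set $t:=\sqrt{\ell/12}\ge2$ and $\theta:=t/\sigma_k$. Then $2\theta\le B/M$ for large $C_0$. By (6) and the Paley–Zygmund inequality, the event $e^{\theta X_k}\ge\frac12\mathbb Ee^{\theta X_k}$ has probability at least $\frac14e^{-3t^2}$. On this event $\theta X_k\ge t^2/2-\ln2\ge t^2/4$, and so $X_k\ge\sigma_kt/4\ge2\tau$. Hence
$$\mathbb P(X_k\ge2\tau)\ge p:=\tfrac14e^{-\ell/4}.$$

Let $\chi$ equal zero on $(-\infty,\tau]$, equal one on $[2\tau,\infty)$, and be linear in between. Put $Y:=\sum_{k\in K}\chi(X_k)$, so that $\mathbb EY\ge pd/8$. One additional count in bin $i$ changes $Y$ by at most $(A\mathbf 1)_i/(\tau\mu_i)$. The Poisson Poincaré inequality [10] states that
$$\operatorname{Var}Y\le\sum_i\mu_i\,\mathbb E\big(Y(g+e_i)-Y(g)\big)^2 .$$
Together with (S1), it yields
$$\operatorname{Var}Y\le\frac1{\tau^2}\sum_i\frac{(A\mathbf 1)_i^2}{\mu_i}\le\frac{d}{h\tau^2}.$$
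Since $hd=Ne^\ell$, Chebyshev's inequality gives
$$\mathbb P(Y\le pd/16)\le\frac{4096\,e^{-\ell/2}}{N\tau^2}\le0.1 .$$
Finally, $pd/16>de^{-\ell}=N/h$ and $Y\le\#\{k\in K:X_k\ge\tau\}$. □

We now combine the two lemmas through a counting argument.

**Lemma 3.3.** *Let $G_1,\dots,G_d$ be sets of data vectors. Suppose that for all $j,k$, $g\in G_j$ and $g'\in G_k$:*

(a) $\langle a_j,s(g)\rangle\le\tau/4$;

(b) *at most $N/h$ pixels $l$ satisfy* $\langle a_l,s(g)\rangle<X^j_l(g)-\tau/2$;

(c) $\big|\langle s(g)-s(g'),\,A(\hat f(g)-Ne_j)-A(\hat f(g')-Ne_k)\rangle\big|\le N\tau/4$.

*Then $\mathbb P_j(G_j)\le0.1$ for at least $d/3$ pixels $j$.*

**Proof.** For $j\ne k$, draw an arrow from $j$ to $k$ if some $g\in G_j$ has $\langle a_k,s(g)\rangle\ge\tau/2$. Suppose that there are arrows in both directions, witnessed by $g\in G_j$ and $g'\in G_k$. Lemma 3.1, (a) and (c) give
$$0\le N\langle s(g)-s(g'),a_j-a_k\rangle+\frac{N\tau}4\le N\Big(\frac\tau4-\frac\tau2-\frac\tau2+\frac\tau4+\frac\tau4\Big)<0,$$
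which is impossible. There are thus at most $d(d-1)/2$ arrows. Consequently, at least $d/3$ pixels have at most $3(d-1)/4$ outgoing arrows.

Fix such a pixel $j$, and let $K$ be the set of other pixels that receive no arrow from $j$. Then $|K|\ge(d-1)/4\ge d/8$. If $g\in G_j$, $k\in K$ and $X_k^j\ge\tau$, then
$$\langle a_k,s(g)\rangle<\tau/2\le X_k^j-\tau/2 .$$
By (b), there are at most $N/h$ such $k$. Thus $G_j$ is disjoint from the third event of lemma 3.2. □

We can now prove the main result of this section.

**Theorem 3.4.** *Assume (S1)–(S3) and (5). There is $c>0$, depending only on $M$, such that every convex regularizer has the following properties.*

(i) *For at least $d/3$ pixels $j$,*
$$\mathbb P_j\Big(\|\hat f-Ne_j\|_1\ge cN\sqrt{\ell/B}\Big)\ge\tfrac12 .$$

(ii) *If also $\min_i\gamma_i\ge C_0(m+N\ell/B)$, then for at least $d/3$ pixels $j$,*
$$\mathbb P_j\Big(H^2(\mu^j,\mu_{\hat f})\ge cN\ell/B\Big)\ge\tfrac12 .$$

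By (4), the two lower bounds are of order $\sqrt{\kappa N\ell}$ and $\kappa\ell$.

**Proof.** (i) Let $\varepsilon:=\tau/32$ and
$$G_j:=\Big\{g:\ X_j^j\le\tau/8,\ \ \max_kX^j_k\le1,\ \ \|\hat f(g)-Ne_j\|_1\le\varepsilon N\Big\}.$$
For $g\in G_j$, nonnegativity of $\hat f$ gives $\mu_{\hat f}\ge(1-\varepsilon)\mu^j$. Hence, for every $l$,
$$0\le1+\langle a_l,s(g)\rangle\le\frac{1+X_l^j}{1-\varepsilon}\le3 .$$
For $l=j$ the quotient is at most $1+\tau/4$, which proves (a). We also obtain $\|A^t(s(g)-s(g'))\|_\infty\le3$. The left side of (c) is therefore at most $6\varepsilon N\le N\tau/4$.

For (b), let $w$ be the positive part of $\hat f-Ne_j$. From $\mu_{\hat f}\le\mu^j+Aw$ we get
$$X^j_l-\langle a_l,s(g)\rangle\le\sum_i\frac{a_{il}\,g_i\,(Aw)_i}{(\mu_i^j)^2}.$$
The right sides are nonnegative. By (S1), their sum over $l$ is at most
$$\frac1h\sum_i\frac{g_i(Aw)_i}{\mu^j_i}=\frac1h\sum_kw_k(1+X_k^j)\le\frac{2\varepsilon N}h .$$
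At most $N/h$ of them can exceed $\tau/2$, so (b) holds.

By lemma 3.3, $\mathbb P_j(G_j)\le0.1$ for at least $d/3$ pixels. The first two conditions defining $G_j$ hold jointly with probability at least $0.8$. For these pixels the third condition therefore fails with probability at least $0.7$.

(ii) Let $r:=2^{-13}N\tau^2\le N\ell/B$ and
$$G_j:=\Big\{g:\ X_j^j\le\tau/8,\ \ \sum_i\mu_i^j(z_i^j)^2\le10m,\ \ H^2(\mu^j,\mu_{\hat f(g)})\le r\Big\}.$$
The second condition has probability at least $0.9$ by Markov's inequality. Fix $g\in G_j$ and write $\mu=\mu^j$, $\hat\mu=\mu_{\hat f}$ and $v=\hat\mu-\mu$.

The assumption on $\gamma$ gives $g\le2\mu$ and $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt\mu/5$. Put $\eta:=s(g)-z^j=-gv/(\mu\hat\mu)$. Then $|\eta|\le4|v|/\mu$, and
$$\sum_i\frac{v_i^2}{\mu_i}\le5r,\qquad\sum_i\mu_i\eta_i^2\le80r .$$
Since $\sum_ia_{ij}^2/\mu_i\le1/N$, we get $|\langle a_j,\eta\rangle|\le\sqrt{80r/N}\le\tau/8$. This proves (a).

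By Jensen's inequality and (S1),
$$\sum_l\langle a_l,\eta\rangle^2\le\sum_i(A\mathbf 1)_i\eta_i^2\le\frac{80r}h .$$
Thus at most $320r/(h\tau^2)\le N/h$ pixels have $|\langle a_l,\eta\rangle|>\tau/2$. This proves (b).

Finally, $\gamma\le\mu\le(2MN/B)\gamma$, so
$$\sum_i\gamma_is_i(g)^2\le20m+160r,\qquad\sum_i\frac{v_i^2}{\gamma_i}\le\frac{10MNr}B .$$
The same estimates hold for $g'\in G_k$. By the Cauchy–Schwarz inequality, the left side of (c) is at most
$$4N\tau\Big(\frac{10M(20m+160r)}{B}\Big)^{1/2}.$$
Since $B\ge\min_i\gamma_i\ge C_0(m+r)$, this is at most $N\tau/4$ for large $C_0$. Lemma 3.3 completes the proof as in (i). □

**Remark 3.5.** The theorem concerns model (1). It does not cover penalties or parameters chosen from the data, such as the weights in [6, 7]. Nor does it cover refitting after reconstruction or other fidelity terms.

## 4. Error analysis of the envelope model

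In this section we show that model (2) is not subject to the barrier. We assume the following about the transform.

- **(D)** Each column of $D$ has at most $\omega$ nonzero entries. There are $d$ distinct nonnegative rows of $D$, one for each pixel $l$, whose $l$th entry is at least $1/4$.

The identity satisfies (D). So does the geometric tight framelet of [21], with $\omega=162$: it consists of eighteen $3\times3$ filters, and its low-pass filter is nonnegative with central entry $1/4$.

The proof below adapts the complexity argument of Barron and Cover [3], which was used for Poisson data in [8, 15].

**Theorem 4.1.** *Assume (S1)–(S3), (D) and $N\ge B$. Let*
$$N_{\rm tot}:=N+\|\gamma\|_1,\qquad L:=\ln(1+2N_{\rm tot}+16d),\qquad\lambda\ge14L,\qquad 0<\beta\le\frac1{32d^2}.$$
*For each $j$, with $\mathbb P_j$-probability at least $1-2/d$, every $f\ge0$ satisfying*
$$\mathcal J_g(f)\le F_g(Ne_j)+\lambda\omega\tag{7}$$
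*obeys*
$$H^2(\mu^j,\mu_f)\le7\omega\lambda,\qquad\|f-Ne_j\|_1\le C\big(\sqrt{N\lambda}+\lambda\big),$$
*where $C$ depends only on $M$ and $\omega$. In particular, these bounds hold for every global minimizer of (2).*

**Proof.** For a vector $u$ of nonnegative integers with $k$ nonzero entries, put
$$\bar f_u:=u+\mathbf 1/d,\qquad\pi(u):=d^{-k}\prod_l(1+u_l)^{-2}.$$
Since $\sum_{a\ge1}(1+a)^{-2}<0.65$, we have $\sum_u\pi(u)\le(1+0.65/d)^d\le2$. Write $\bar H:=H(\mu^j,\mu_{\bar f_u})$. By (3), the variable
$$\exp\big\{\tfrac12\big(F_g(Ne_j)-F_g(\bar f_u)+\bar H^2\big)\big\}$$
has mean one. By Markov's inequality and a union bound, with probability at least $1-2/d$ it is at most $d/\pi(u)$ for all $u$. On this event,
$$\bar H^2\le F_g(\bar f_u)-F_g(Ne_j)+2(k+1)\ln d+4k\ln(1+\|u\|_1).\tag{8}$$
Moreover, $\|u\|_1\le2N_{\rm tot}+2\bar H^2$ and $k\le d$. The last term of (8) is therefore at most
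$$4k\Big(L+\frac{\bar H^2}{8d}\Big)\le4kL+\frac{\bar H^2}2 .$$

Let $f$ satisfy (7). Call pixel $l$ *large* if $f_l\ge1/d$, and let $k$ be the number of large pixels. Since $1/(4d)\ge\sqrt{2\beta}$, condition (D) gives $\operatorname{env}_{\beta\|\cdot\|_0}(Df)\ge k$.

Set $u_l=\lceil f_l\rceil$ on the large pixels and $u_l=0$ elsewhere. Then $\bar f_u\ge f$ and $\|\bar f_u-f\|_1\le k+1$, so
$$F_g(\bar f_u)\le F_g(f)+k+1\le F_g(Ne_j)+\lambda(\omega-k)+k+1 .$$
Substitution in (8) gives $\bar H^2/2\le\lambda(\omega-k)+7kL+3L$, and hence
$$\bar H^2+\lambda k\le3\omega\lambda .$$
It follows that $k\le3\omega$ and that $H^2:=H^2(\mu^j,\mu_f)\le2\bar H^2+2(k+1)\le7\omega\lambda$.

For any set $I$ of bins, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\in I}(\mu_f-\mu^j)_i\Big|\le2H\Big(\sum_{i\in I}\mu_i^j\Big)^{1/2}+H^2.\tag{9}$$
Let $W$ be the activity of $f$ in the large pixels other than $j$. Apply (9) to the union of their shadows with $S_j$ removed. Conditions (S2) and (S3) give
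$$W/M\le2H\sqrt{3\omega B}+H^2 .$$
The remaining pixels other than $j$ carry activity at most one. Applying (9) to $S_j$ thus gives
$$|f_j-N|\le2H\sqrt{2N}+H^2+W+1 .$$
These inequalities prove the $\ell_1$ bound. Global minimizers satisfy (7) because $\operatorname{env}_{\beta\|\cdot\|_0}(NDe_j)\le\omega$. □

**Remark 4.2.** The best single-pixel likelihood fit $f^0$, found by solving $d$ scalar convex problems, satisfies (7). So does every iterate of a method that starts there and does not raise the objective above its initial value.

This includes the fixed-point proximity algorithm of [21] under the fixed-preconditioner hypotheses of [21, proposition 5.4(i)], started with $y^0\in\operatorname{prox}_{\beta\|\cdot\|_0}(Df^0)$. That result states that the two-variable objective is nonincreasing. The two-variable objective majorizes $\mathcal J_g$ and agrees with it at this starting point.

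## 5. A convex regularizer that loses only the contrast

In this section we prove the converse. Conditions (S1)–(S3) are no longer assumed, and the mean counts may be arbitrarily small. We first construct a regularizer from a finite family of images. We then choose the family to match a sparsity model or a competing method. The letter $C$ denotes an absolute constant.

### 5.1. Construction

Let $f_1,\dots,f_J\in\mathbf R^d_+$, write $\mu_k:=\mu_{f_k}$, and let $\pi_1,\dots,\pi_J$ be positive weights with sum one. Suppose that
$$b\le\mu_k\le\kappa b\qquad(1\le k\le J)\tag{10}$$
for a positive vector $b$. Define the reference noise
$$\xi:=(y-y')/b,$$
where $y$ and $y'$ are independent $\operatorname{Poisson}(b)$ vectors.

The first lemma is the dual problem of semidiscrete optimal transport; compare [2].

**Lemma 5.1.** *There are real numbers $c_1,\dots,c_J$ such that, for each $j$, the event*
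$$E_j:=\{\langle\xi,\mu_k-\mu_j\rangle\le c_k-c_j\text{ for all }k\}$$
*has probability at least $\pi_j$.*

**Proof.** The continuous function
$$\Psi(c):=\mathbb E\max_k\big(\langle\xi,\mu_k\rangle-c_k\big)+\sum_k\pi_kc_k$$
is unchanged when the same constant is added to every $c_k$. If $\min_kc_k=0$, then $\Psi(c)\ge\sum_k\pi_kc_k$. Hence $\Psi$ has a minimizer.

Lower its $j$th coordinate by $t>0$. The maximum increases by at most $t$, and only on the event that its $j$th term was within $t$ of the maximum. By minimality, this event has probability at least $\pi_j$. Let $t$ decrease to zero. □

With $\Delta$ denoting the probability simplex in $\mathbf R^J$, define
$$U(f):=48\min\Big\{\sum_kw_kc_k:\ w\in\Delta,\ \sum_kw_kf_k=f\Big\},\tag{11}$$
with value $+\infty$ outside the convex hull of the $f_k$. This is a polyhedral convex regularizer.

The guiding idea, familiar from proximal denoising [14], is that the subdifferential at the true image should be close to the noise. Two further difficulties arise here. The noise law depends on the unknown image, and the likelihood is not strongly convex when bins are empty.

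### 5.2. An oracle inequality

We need two facts about suprema of Poisson sums.

**Lemma 5.2.** *Let $y=\operatorname{Poisson}(\nu)$. Let $\mathcal V$ be a nonempty set of vectors with $\|v\|_\infty\le a$ and $\sum_i\nu_iv_i^2\le\sigma^2$, and put $Z:=\sup_{v\in\mathcal V}\langle y-\nu,v\rangle$. For $x>0$, each of the inequalities*
$$Z\le\tfrac32\mathbb EZ+\sigma\sqrt{2x}+5ax,\qquad Z\ge\tfrac12\mathbb EZ-\sigma\sqrt{2x}-5ax$$
*holds with probability at least $1-e^{-x}$.*

**Proof.** Klein and Rio [9, theorems 1.1(c) and 1.2(c)] consider a countable supremum $Z$ of sums of centered functions of independent variables. If each summand is bounded by $a$ and each sum has variance at most $\sigma^2$, they prove
$$\mathbb P\big(\pm(Z-\mathbb EZ)>t\big)\le\exp\Big(-\frac{t^2}{2(\sigma^2+2a\,\mathbb EZ)+3at}\Big).$$
Apply this to a countable dense subset of $\mathcal V$, with $y_i$ replaced by a sum of $k$ Bernoulli variables of mean $\nu_i/k$. The supremum is a Lipschitz function of the counts, so the bound passes to the Poisson limit $k\to\infty$.

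Take $t=\sqrt{2x(\sigma^2+2a\mathbb EZ)}+3ax$ and use $2\sqrt{ax\mathbb EZ}\le\frac12\mathbb EZ+2ax$. □

**Lemma 5.3.** *Let $g=\operatorname{Poisson}(\mu)$, and let $I$ be a set of bins. For $i\in I$, suppose that $\nu_i\ge\max\{\mu_i,b_i\}$ and that $\phi_i$ is $(8/\nu_i)$-Lipschitz with $\phi_i(0)=0$. Then, for every nonempty bounded $\mathcal V\subset\mathbf R^m$,*
$$\mathbb E\sup_{v\in\mathcal V}\sum_{i\in I}(g_i-\mu_i)\phi_i(v_i)\le8\,\mathbb E\sup_{v\in\mathcal V}\langle\xi,v\rangle .$$

**Proof.** By Jensen's inequality, adding independent centered variables to the coefficients cannot decrease the expected supremum. We may thus replace $g_i-\mu_i$ by a difference $\zeta_i$ of two independent $\operatorname{Poisson}(\nu_i)$ variables. Such a difference is the sum of a $\operatorname{Poisson}(2\nu_i)$ number of independent signs.

The contraction principle [11, section 4.2] states that
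$$\mathbb E\sup_t\sum_l\epsilon_l\psi_l(t_l)\le\mathbb E\sup_t\sum_l\epsilon_lt_l$$
for independent signs $\epsilon_l$ and contractions $\psi_l$ vanishing at zero. Applied conditionally on the numbers of signs, it bounds our expectation by $8\,\mathbb E\sup_v\sum_{i\in I}\zeta_iv_i/\nu_i$.

Now keep each sign in bin $i$ with probability $b_i/\nu_i$. The sum of the retained signs, divided by $b_i$, has the law of $\xi_i$ and has conditional mean $\zeta_i/\nu_i$. Jensen's inequality lets us replace $\zeta_i/\nu_i$ by $\xi_i$, and then add the coordinates outside $I$. □

The midpoint and localization devices in the next proof are standard in likelihood theory; see [18].

**Theorem 5.4.** *Assume (10), and let $\hat f$ solve (1) with the regularizer (11). For every $\mu\in\mathbf R^m_+$, $g=\operatorname{Poisson}(\mu)$ and $x>0$, with probability at least $1-e^{-x}$,*
$$H^2(\mu,\mu_{\hat f})\le C\kappa\Big(\min_j\Big\{H^2(\mu,\mu_{f_j})+\ln\frac1{\pi_j}\Big\}+1+x\Big).$$

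**Proof.** Fix a minimizing $j$. Put $\mu^\circ:=\mu_{f_j}$, $\delta:=H^2(\mu,\mu^\circ)$ and
$$\rho:=\kappa\big(\delta+\ln(1/\pi_j)+1+x\big),\qquad\varepsilon:=1/2000,\qquad r:=\rho/\varepsilon^2 .$$
Thus $\rho\le\sqrt{\rho r}=\varepsilon r$. On the convex set $\mathcal W:=(\Delta+e_j)/2$, define
$$v(w):=\sum_kw_k\mu_{f_k}-\mu^\circ,\qquad P(w):=\sum_kw_kc_k-c_j,$$
$$\phi(w):=\ln(\mathbf 1+v/\mu^\circ),\qquad K(w):=\operatorname{KL}(\mu^\circ,\mu^\circ+v).$$
We have $v\ge-\mu^\circ/2$ and $|v|\le\kappa b$. Moreover,
$$\sum_i\frac{v_i^2}{b_i}\le4\kappa K,\qquad\sum_i\mu_i^\circ\phi_i^2\le4K,\qquad\|\phi\|_\infty\le\ln(1+\kappa)\le\sqrt\kappa .\tag{12}$$
The first inequality follows from $H^2\le\operatorname{KL}$ and (10). The second follows from $e^t-1-t\ge t^2/4$ for $t\ge-\ln2$.

In terms of the weights, the objective minus its value at $e_j$ is the convex function
$$\Phi(w)=K+48P-\langle\mu-\mu^\circ,\phi\rangle-\langle g-\mu,\phi\rangle .$$
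Let $\hat w\in\Delta$ attain (11) at $\hat f$, and put $\bar w:=(\hat w+e_j)/2$. Optimality and convexity give $\Phi(\bar w)\le0$. Set
$$\Gamma:=\max\{K,48P\},\qquad\mathcal W_r:=\{w\in\mathcal W:\Gamma(w)\le r\}.$$
We will show that, with the stated probability, $\Phi>0$ wherever $\Gamma=r$.

*Step 1: the reference noise.* Let $Z:=\sup_{\mathcal W_r}\langle\xi,v\rangle$. This is a supremum of centered Poisson sums in $2m$ coordinates. Their weights are bounded by $\kappa$, and their variances by $8\kappa r$.

On $E_j$ we have $\langle\xi,v(w)\rangle\le P(w)$ for all $w$, and so $Z\le r/48$. Apply the lower bound in lemma 5.2 with $1+\ln(1/\pi_j)$ in place of $x$. Its exceptional event has probability less than $\pi_j$ and cannot contain $E_j$. Therefore
$$\mathbb EZ\le r/24+18\varepsilon r.\tag{13}$$
The same argument for a single $w$, for which the mean is zero, gives the deterministic bound
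$$P(w)\ge-9\varepsilon r\qquad(w\in\mathcal W_r).\tag{14}$$

*Step 2: the actual noise.* Let $I:=\{i:\mu_i\le4\mu_i^\circ\}$. Outside $I$ we have $(\sqrt{\mu_i}-\sqrt{\mu_i^\circ})^2\ge\mu_i/4$, so $\sum_{i\notin I}\mu_i\le4\delta$.

The map $t\mapsto\ln(1+t/\mu_i^\circ)$, extended as a constant below $-\mu_i^\circ/2$, is $(2/\mu_i^\circ)$-Lipschitz. Let $X:=\sup_{\mathcal W_r}\langle g-\mu,\phi\rangle$. Lemma 5.3 with $\nu=4\mu^\circ$, together with (12) and (13), gives
$$\mathbb EX\le8\,\mathbb EZ+8\delta\sqrt\kappa\le r/3+152\varepsilon r .$$
On $\mathcal W_r$ we also have $\sum_i\mu_i\phi_i^2\le16r+4\delta\kappa\le20r$. By lemma 5.2, with probability at least $1-e^{-x}$,
$$X\le r/2+240\varepsilon r.\tag{15}$$

*Step 3: localization.* On $I$ we have $|\mu_i-\mu_i^\circ|\le3\sqrt{\mu_i^\circ}\,|\sqrt{\mu_i}-\sqrt{\mu_i^\circ}|$. By (12), on $\mathcal W_r$,
$$|\langle\mu-\mu^\circ,\phi\rangle|\le6\sqrt{\delta r}+4\delta\sqrt\kappa\le10\varepsilon r .$$
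If $\Gamma(w)=r$, then (14) and $K\ge0$ give $K+48P\ge r-432\varepsilon r$. On the event (15), it follows that
$$\Phi(w)\ge r/2-682\varepsilon r>0 .$$
On the other hand, $\Phi\le0$ along the segment from $e_j$ to $\bar w$, and $\Gamma(e_j)=0$. By continuity, $K(\bar w)\le\Gamma(\bar w)<r$.

For positive numbers, $|\sqrt{u'}-\sqrt u|\le4\,|\sqrt{(u+u')/2}-\sqrt u|$. Hence $H^2(\mu^\circ,\mu_{\hat f})\le16K(\bar w)\le16r$, and $H^2(\mu,\mu_{\hat f})\le2\delta+32r$. □

One consequence is that the penalty of model (2) bounds the risk of a convex method, with no restricted isometry or eigenvalue condition on $A$.

**Corollary 5.5.** *Let $\Theta$ be compact with contrast $\kappa$, let $A\ne0$, and let $D^tD=I$. Define*
$$b_i:=\min_{f\in\Theta}(\mu_f)_i,\qquad\lambda_0:=\ln\Big(2n\big(1+2\kappa\|b\|_1^{1/2}\big)\Big),\qquad\beta_0:=\frac{\lambda_0}{4\|\operatorname{diag}(b)^{-1/2}A\|_2^2}.$$
*There is a convex regularizer such that, for all $f\in\Theta$,*
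$$\mathbb E_fH^2(\mu_f,\mu_{\hat f})\le C\kappa\big(1+\lambda_0\operatorname{env}_{\beta_0\|\cdot\|_0}(Df)\big).$$

**Proof.** Use the norm $\|u\|_b^2:=\sum_iu_i^2/b_i$. For $f,f'\in\Theta$ we have $H^2(\mu_f,\mu_{f'})\le\|A(f-f')\|_b^2/4$ and $\|Af\|_b\le R_0:=\kappa\|b\|_1^{1/2}$.

For each $S\subset\{1,\dots,n\}$, take a $1$-net of the ball of radius $R_0$ in the subspace $\{AD^ty:\operatorname{supp}y\subset S\}$. It can be chosen with at most $(1+2R_0)^{|S|}$ points. For each net point, choose an $f'\in\Theta$ with $Af'$ nearest to it, and give $f'$ the weight $e^{-\lambda_0|S|}$. The weights sum to at most $(1+1/(2n))^n\le e^{1/2}$. Normalize them.

Given $f$ and $y$, project $Af$ onto the subspace for $S=\operatorname{supp}y$ and pass to a nearest net point. The corresponding $f'$ satisfies
$$\|A(f-f')\|_b\le2\big(\|AD^t(Df-y)\|_b+1\big).$$
The minimum in theorem 5.4 is therefore at most
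$$\frac{\lambda_0}{2\beta_0}\|Df-y\|_2^2+\lambda_0\|y\|_0+3 .$$
Minimize over $y$ and integrate the tail bound. □

### 5.3. Comparison with an arbitrary method

At a fraction $t\in(0,1]$ of the dose, the data are $g_t=\operatorname{Poisson}(t\mu_f)$. A *method* is any family of positive estimates $\tilde\mu_t(g_t)$ of $\mu_f$ that is measurable in $t$. It may come from a nonconvex model, an early-stopped iteration or a trained network, and it may tune its parameters from the data. Its *dose-averaged risk* is
$$R(f):=\int_0^1\mathbb E_f\operatorname{KL}\big(\mu_f,\tilde\mu_t(g_t)\big)\,dt .$$

We use an identity of Atar and Weissman [1], and include a proof of the case that we need.

**Lemma 5.6.** *Put the uniform prior on $f_1,\dots,f_J$. Let $p_{j,t}$ be the law of $g_t$ under $f_j$, let $q_t$ be the mixture of these laws, and let $\mu_t^*(g_t)$ be the posterior mean of $\mu_f$. Then*
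$$\int_0^1\mathbb E_{f_j}\operatorname{KL}(\mu_{f_j},\mu_t^*)\,dt=\mathbb E_{f_j}\ln\frac{p_{j,1}(g_1)}{q_1(g_1)}\le\ln J .$$
*Consequently, for every method, the mutual information between the index and $g_1$ is at most $J^{-1}\sum_jR(f_j)$.*

**Proof.** Write $\mu=\mu_{f_j}$ and $\psi_t:=\ln(p_{j,t}/q_t)$. Direct calculation gives
$$\partial_t\psi_t(g)=\|\mu_t^*(g)\|_1-\|\mu\|_1,\qquad\psi_t(g+e_i)-\psi_t(g)=\ln\frac{\mu_i}{\mu^*_{t,i}(g)} .$$
The forward equation of the Poisson process then yields
$$\frac d{dt}\mathbb E\psi_t(g_t)=\mathbb E\operatorname{KL}(\mu,\mu_t^*).$$
Termwise differentiation is valid because $\psi_t$ grows at most linearly in $g$ and $\partial_t\psi_t$ is bounded. The expectation tends to zero as $t\to0$. Integration proves the identity, and $q_1\ge p_{j,1}/J$ proves the bound.

For the last assertion, average over $j$ and use the fact that the posterior mean minimizes the posterior expected KL loss. □

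The main result of this section now follows by converting information into metric entropy, in the manner of Yang and Barron [19].

**Theorem 5.7.** *Let $\Theta\subset\mathbf R^d_+$ have finite sinogram contrast $\kappa$. For every method there is a polyhedral convex regularizer such that, at full dose,*
$$\mathbb E_fH^2(\mu_f,\mu_{\hat f})\le C\kappa\big(1+R(f)\big)\qquad\text{for every }f\in\Theta .$$

**Proof.** For an integer $k\ge1$, let $\Theta^{(k)}:=\{f\in\Theta:R(f)\le k\}$. Suppose that this set contains $J=\lceil e^{4k}\rceil$ images whose mean vectors are pairwise more than $10k$ apart in $H^2$.

By (3), maximum likelihood identifies the image with error probability at most $(J-1)e^{-5k}\le1/2$. Fano's inequality then bounds the mutual information below by $\frac12\ln J-\ln2>k$. This contradicts lemma 5.6. A maximal separated subset of $\Theta^{(k)}$ therefore has at most $e^{4k}$ elements, and it covers $\Theta^{(k)}$ within $H^2\le10k$.

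Choose an integer $k_0\ge1$ that bounds the $H^2$-diameter of $\Theta$, which is finite because $\kappa$ is. For $k\le k_0$, give each element of the $k$th covering set the weight $e^{-5k}$. These weights sum to at most $1/(e-1)<2/3$. Give the remaining weight to one arbitrary element of $\Theta$. Condition (10) holds with $b_i=\inf_{f\in\Theta}(\mu_f)_i$.

If $R(f)\le k_0$, take $k=\max\{1,\lceil R(f)\rceil\}$. The minimum in theorem 5.4 is then at most $15k\le15(1+R(f))$. If $R(f)>k_0$, the additional element bounds that minimum by $k_0+\ln3\le R(f)+2$. Integrating the tail bound proves the theorem. □

For example, suppose that a method has risk at most $r(f)t^{-\alpha}$ at dose fraction $t$, with $0\le\alpha<1$. Then one convex regularizer has risk at most $C\kappa(1+r(f)/(1-\alpha))$, simultaneously for all $f\in\Theta$.

Squared Hellinger loss can be used on both sides of theorem 5.7 if $\kappa$ is replaced by $\kappa\ln(2\kappa)$. To see this, replace $\tilde\mu_t$ by $\max\{\tilde\mu_t,b\}$ and use $\operatorname{KL}(u,u')\le C\ln(2\kappa)H^2(u,u')$ for $u\le\kappa u'$.

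## 6. Parallel-beam SPECT

In this section we verify (S1)–(S3) for an idealized scanner and compare the bounds. As in the simulations of [21], attenuation and detector blur are not modeled.

### 6.1. The system matrix

The image consists of $q\times q$ unit pixels, so $d=q^2$. There are $V$ equally spaced views in $[0,\pi)$, where $V$ is even. Each view has a centered detector with $3q$ bins of width $1/2$, so $m=3qV$. The entry $a_{ij}$ is the area of the intersection of pixel $j$ with the strip of bin $i$, divided by $V$. Every bin has background $\gamma_0>0$.

**Lemma 6.1.** *This system satisfies (S1)–(S3) with $M=64$, $B=4V\gamma_0$ and $h=V\gamma_0/q$. In particular, $hd=Bq/4$.*

**Proof.** Each detector covers the image, so the columns sum to one. A strip meets the image in area at most $q$, which gives (S1). A pixel meets at most four strips per view in positive area, and $a_{ij}\le1/V$, which gives (S2).

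The views form orthogonal pairs. In one view of each pair, the projections of two distinct pixels $j$ and $k$ are shifted by at least $1/\sqrt2$. The bins of $S_j$ extend at most $1/2$ beyond the projection of pixel $j$. The quarter disc of radius $1/5$ at the leading corner of pixel $k$ therefore projects outside $S_j$. Its area is $\pi/100$, so $\sum_{i\notin S_j}a_{ik}\ge\pi/200>1/64$. □

### 6.2. Comparison of the two models

We use the envelope model with the framelet of [21], $\lambda=14L$ and $\beta=1/(32d^2)$. Below, an upper bound for this model holds for all its global minimizers, at each lesion position, with probability at least $1-2/q^2$. A lower bound for a convex regularizer holds for at least a third of the positions, with probability at least $1/2$. The relative error is $\|\hat f-Ne_j\|_1/N$.

**Corollary 6.2.** *There are absolute constants $c,C,C_1>0$ such that the following statements hold for large $q$.*

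(i) *Let $C_1\ln q\le B\le q^5$ and $1\le N/B\le\sqrt q$. Every convex regularizer has relative error at least $c\sqrt{\kappa\ln q/N}$. The envelope model has relative error at most $C\sqrt{\ln q/N}$. A convex regularizer needs at least $c\kappa$ times the dose to attain the latter guarantee, even if it is redesigned for that dose.*

(ii) *Let $V=q$ be even, $\gamma_0=1$ and $N=Bq/C_1$. Every convex regularizer has relative error at least $cN^{-1/4}$. The envelope model has relative error at most $C\sqrt{\ln N/N}$.*

(iii) *Let $B=C_1\ln q$ and $N=Bq/C_1$. Every convex regularizer has relative error at least $c/\sqrt{\ln N}$. The envelope model again has relative error at most $C\sqrt{\ln N/N}$.*

**Proof.** Take $C_1=4C_0$, so that (5) holds in all three cases. In each case $L\le C\ln q\le CN$, so theorem 4.1 gives relative error at most $C\sqrt{\ln q/N}$. Theorem 3.4(i) gives the lower bound $c\sqrt{\ell/B}$, where $\ell=\ln(Bq/(4N))$.

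In (i), $\ell$ is of order $\ln q$, and $\kappa$ is of order $N/B$. Multiplying the dose by $T\ge1$ multiplies $N$, $B$ and $h$ by $T$ and preserves (5). It divides the lower bound by $\sqrt T$, so matching the guarantee at such a dose requires $T\ge c\kappa$. The same calculation applies for $T<1$ as long as $TB\ge C_1\ln q$; the dose statement in (i) refers to doses in this range.

In (ii), $B$ is of order $\sqrt N$. In (iii), $B$ is of order $\ln N$. In both cases $\ln q$ is of order $\ln N$. □

In (ii) and (iii), $N$ is comparable to the total count. Case (iii) shows that convex regularization of the Poisson likelihood has no polynomial error rate in the total count that is uniform over the resolution, even for one lesion of known activity.

The last result shows that the upper and lower bounds meet.

**Corollary 6.3.** *Let $V\le q$, $\gamma_0=q^3$ and $1\le N/B\le\sqrt q$. For large $q$,*
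$$c\,\kappa\ln q\le\inf_U\max_j\mathbb E_jH^2(\mu^j,\mu_{\hat f})\le C\kappa\ln q,$$
*where the infimum is over convex regularizers and the constants are absolute. The envelope model has $H^2(\mu^j,\mu_{\hat f})\le C\ln q$ with probability at least $1-2/q^2$. There is also a method with $R(Ne_j)\le2\ln q$ for every $j$. Hence the factor $\kappa$ in theorems 5.4 and 5.7 cannot be replaced by any function that is $o(\kappa)$.*

**Proof.** Since $m\le3q^2$ and $N\ell/B\le2\sqrt q\ln q$, theorem 3.4(ii) applies and gives the lower bound. Theorem 5.4 with uniform weights on $\Theta_N$ gives the upper bound. Theorem 4.1 gives the bound for the envelope model. By lemma 5.6, the posterior mean has $R(Ne_j)\le\ln d=2\ln q$. Finally, by (4), $\kappa$ can be made arbitrarily large. □

## 7. Conclusions

We have determined the largest order of the loss caused by requiring a fixed regularizer of the Poisson likelihood to be convex. When squared Hellinger risk is compared with one plus the dose-averaged Kullback–Leibler risk of an arbitrary method, this loss is the sinogram contrast.

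For a small hot lesion, the advantage of the envelope model of [21] holds against every convex regularizer. It appears in the image domain and in parallel-beam geometry, and it can change the rate of convergence. On classes of bounded contrast, some convex regularizer matches the dose-averaged data-domain benchmark of any method up to a constant.

The results have definite limits. The lower bounds assume a known background, a single-pixel lesion and a penalty independent of the data. The envelope model is analyzed for small $\beta$ on the sublevel set (7), and not at arbitrary local minimizers. The general upper bound is in the data domain, and its regularizer may involve exponentially many images. The constants have not been optimized, so the theorems identify scaling laws and do not predict a clinical dose reduction.

## References

[1] Atar R and Weissman T 2012 Mutual information, relative entropy, and estimation in the Poisson channel *IEEE Trans. Inf. Theory* **58** 1302–18

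[2] Aurenhammer F, Hoffmann F and Aronov B 1998 Minkowski-type theorems and least-squares clustering *Algorithmica* **20** 61–76

[3] Barron A R and Cover T M 1991 Minimum complexity density estimation *IEEE Trans. Inf. Theory* **37** 1034–54

[4] Bellec P C 2018 The noise barrier and the large signal bias of the Lasso and other convex estimators (arXiv:1804.01230)

[5] Celentano M and Montanari A 2022 Fundamental barriers to high-dimensional regression with convex penalties *Ann. Stat.* **50** 170–96

[6] Fessler J A and Rogers W L 1996 Spatial resolution properties of penalized-likelihood image reconstruction: space-invariant tomographs *IEEE Trans. Image Process.* **5** 1346–58

[7] Hunt X J, Reynaud-Bouret P, Rivoirard V, Sansonnet L and Willett R 2019 A data-dependent weighted LASSO under Poisson noise *IEEE Trans. Inf. Theory* **65** 1589–613

[8] Jiang X, Raskutti G and Willett R 2015 Minimax optimal rates for Poisson inverse problems with physical constraints *IEEE Trans. Inf. Theory* **61** 4458–74

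[9] Klein T and Rio E 2005 Concentration around the mean for maxima of empirical processes *Ann. Probab.* **33** 1060–77

[10] Last G and Penrose M 2017 *Lectures on the Poisson Process* (Cambridge: Cambridge University Press)

[11] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Berlin: Springer)

[12] Leong O, O'Reilly E, Soh Y S and Chandrasekaran V 2022 Optimal regularization for a data source (arXiv:2212.13597)

[13] Li Y and Raskutti G 2018 Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity *IEEE Trans. Inf. Theory* **64** 5498–512

[14] Oymak S and Hassibi B 2016 Sharp MSE bounds for proximal denoising *Found. Comput. Math.* **16** 965–1029

[15] Raginsky M, Willett R M, Harmany Z T and Marcia R F 2010 Compressed sensing performance bounds under Poisson noise *IEEE Trans. Signal Process.* **58** 3990–4002

[16] Tan B, Yang A and Rush C 2026 Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs (arXiv:2608.07432)

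[17] Traonmilin Y, Gribonval R and Vaiter S 2024 A theory of optimal convex regularization for low-dimensional recovery *Inf. Inference* **13** iaae013

[18] van de Geer S 2000 *Empirical Processes in M-Estimation* (Cambridge: Cambridge University Press)

[19] Yang Y and Barron A 1999 Information-theoretic determination of minimax rates of convergence *Ann. Stat.* **27** 1564–99

[20] Zhang Y, Wainwright M J and Jordan M I 2017 Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators *Electron. J. Stat.* **11** 752–99

[21] Zheng W, Li S, Krol A, Schmidtlein C R, Zeng X and Xu Y 2019 Sparsity promoting regularization for effective noise suppression in SPECT image reconstruction *Inverse Problems* **35** 115011
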